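# Self-play learns Markov games as fast as the maximum entropy equilibrium explores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players learn a discounted zero-sum Markov game along one trajectory, each seeing only the states and its own actions and rewards. We ask how quickly the policies they actually play can approach equilibrium, without the usual assumption that every pair of policies visits every state. The answer is governed by an integer $\kappa$: the number of actions outside the support of the maximum entropy equilibrium that are needed to travel between states. In every communicating game, an independent actor-critic method that does not know $\kappa$ has Nash gap $\tilde O(t^{-1/(2+\kappa)})$ at all times $t$, with a game-dependent constant. In particular, one irreducible equilibrium suffices for the rate $\tilde O(t^{-1/2})$. For every $\kappa$ the exponent is optimal, even among centralized learners. The main tool is a vanishing bonus that steers the players to equilibria of maximal support without displacing those equilibria.

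## 1 Overview

In self-play, two copies of a learning method compete in a zero-sum Markov game (Shapley, 1953). We consider *independent, payoff-based* learning: there is one trajectory, and neither player sees the other's actions. We ask for *last-iterate* convergence, meaning that the policies in use at time $t$ are near equilibrium at every state. This creates a conflict. The players need data from every state, but near-equilibrium play may almost never visit some states.

Most analyses avoid the conflict by assuming that *every* pair of policies is irreducible (Wei et al., 2021; Cai et al., 2023). That fails as soon as one player can keep the other out of some state. Analyses that assume only *one* irreducible pair incur either a smoothing bias (Chen et al., 2023) or a large game-dependent exponent (Ouhamma and Kamgarpour, 2023). To our knowledge, the best rate under this weak assumption was open, as was the question of whether the exponent must depend on the game.

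Hu, Ji, and Telgarsky (2022) removed a similar assumption from single-agent actor-critic. They showed that the policy path stays in a KL ball around the maximum entropy optimal policy. Inside that ball, every policy inherits the mixing of that one policy, so the critic stays accurate. The present work carries their idea to games.

**Contribution.** Call an action a *mistake* if no equilibrium uses it, and let the *depth* $\kappa$ be the number of mistakes needed to travel between the worst pair of states. We show that the optimal last-iterate exponent for games of depth $\kappa$ is $1/(2+\kappa)$. The argument has three parts.

1. **An actor that selects equilibria of maximal support.** Each player adds the bonus $(\lambda-x_a)_+$ to the estimated value of an action that has probability $x_a$. For small $\lambda$, the regularized solutions are *exact* equilibria that use every non-mistake. Extragradient approaches them linearly, with no uniqueness assumption.

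2. **Sampling inside a ball.** The policy path is eventually trapped in a small ball around one such equilibrium. Inside the ball, only mistakes slow down travel, and the noisy estimates of their values have no effect on the update.

3. **A matching lower bound.** An $\epsilon$-equilibrium makes mistakes with probability $O(\epsilon)$. In a game with restarts, it therefore needs about $\epsilon^{-2-\kappa}$ steps to collect $\epsilon^{-2}$ samples at a deepest state.

### 1.1 Setting and main results

The game has a finite state space $\mathcal S$, action sets $\mathcal A,\mathcal B$ of size at most $k$, and a discount $\gamma\in(0,1)$. At time $t=1,2,\dots$ the players choose stationary policies $x_t,y_t$ and independently draw $a_t\sim x_t(s_t)$ and $b_t\sim y_t(s_t)$. A reward $r_t\in[-1,1]$ and the next state are then drawn from a law depending only on $(s_t,a_t,b_t)$. The first player receives $r_t$ and the second receives $-r_t$.

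Let $V^{x,y}(s)$ be $1-\gamma$ times the expected discounted reward from $s$. The Nash gap is

$$\mathrm{Gap}(x,y):=\max_s\Big[\max_{x'}V^{x',y}(s)-\min_{y'}V^{x,y'}(s)\Big].$$

For $V\in[-1,1]^{\mathcal S}$, define the *stage game* at $s$ as the matrix

$$Q_V(s)_{ab}:=\mathbb E\big[(1-\gamma)r+\gamma V(s')\mid s,a,b\big].$$

By Shapley's theorem, there is a unique $\bar V$ such that each $\bar V(s)$ is the value of $\bar Q(s):=Q_{\bar V}(s)$. A pair has zero gap exactly when it is an equilibrium of every $\bar Q(s)$.

Let $\mathcal A_s$ and $\mathcal B_s$ contain the actions used by some equilibrium of $\bar Q(s)$. All other actions are *mistakes*. The *cost* of a transition $s\to s'$ is the least number of mistakes (0, 1 or 2) in an action pair under which it has positive probability, and is infinite if there is no such pair. The *distance* from $s$ to $s'$ is the least total cost of a path. The *depth* $\kappa$ is the largest distance.

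**Assumption 1.1.** The game is *communicating*: some pair of policies induces an irreducible chain. Equivalently, $\kappa<\infty$.

Without this assumption, some state is unreachable from some starting state, and nothing can be learned about it.

**Lemma 1.2** (simplification of Lemma A.1). *There is a unique equilibrium that maximizes entropy at every state, and its supports are $\mathcal A_s,\mathcal B_s$. It is irreducible if and only if some equilibrium is irreducible, if and only if $\kappa=0$.*

Each player runs the following method with its own actions and rewards. Here $\Pi$ is Euclidean projection onto the simplex.

> **Algorithm 1** (independent single-trajectory actor-critic).
>
> **Inputs:** $\mathcal S$, $\gamma$, $k$, and a confidence level $\delta\in(0,1)$.
>
> **Initialize:** $\eta:=1/(4k)$, $\rho:=(1+\gamma)/2$, $V_1:=0$, and $x$ uniform.
>
> **For** epochs $n=1,2,\dots$, set $\epsilon_n:=\rho^n$, $\lambda_n:=1/n$, $N_n:=\lceil\epsilon_n^{-2}\ln(4n/\delta)\rceil$, and do the following.
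>
> - **Actor update.** Repeat $n$ times:
>   1. $(q,\cdot):=\mathrm{Evaluate}(x)$, and $x'(s):=\Pi\big[x(s)+\eta\big(q(s)+(\lambda_n-x(s))_+\big)\big]$ for all $s$.
>   2. $(q',\hat V):=\mathrm{Evaluate}(x')$, and $x(s):=\Pi\big[x(s)+\eta\big(q'(s)+(\lambda_n-x'(s))_+\big)\big]$ for all $s$.
> - **Critic update.** Let $V_{n+1}$ be the average of the $n$ vectors $\hat V$.
>
> **Evaluate$(x)$.** Continue the trajectory with $\tilde x:=(1-\epsilon_n)x+\epsilon_n\mathrm{Uniform}$ until $N_n$ steps have been taken from every state. For the $i$th step from $s$, let $a_i$ be the action and $Y_i:=(1-\gamma)r+\gamma V_n(s')$. Return
> $$q(s,a):=\frac1{N_n}\sum_{i\le N_n}\frac{\mathbf 1[a_i=a]\,Y_i}{\tilde x(s,a)},\qquad \hat V(s):=\frac1{N_n}\sum_{i\le N_n}Y_i .$$

Both players see the states, so their calls to Evaluate end together. Below, $(x_t,y_t)$ is the pair actually played at time $t$, exploration included.

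**Theorem 1.3.** *Suppose Assumption 1.1 holds and both players run Algorithm 1. There are constants $C,c>0$, depending only on the game and $k$, such that with probability at least $1-\delta$, simultaneously for all $t\ge2$,*

$$\mathrm{Gap}(x_t,y_t)\le C\left(\frac{\ln t\cdot\ln(t/\delta)}{t}\right)^{1/(2+\kappa)} .$$

*On the same event, every non-mistake has probability at least $c$ at all times, and $(x_t,y_t)$ converges to an equilibrium with supports $\mathcal A_s,\mathcal B_s$.*

The lower bound is local: it applies arbitrarily close to every game in a broad class. A *learner* is any rule that chooses $(x_t,y_t)$ from the full history of both players and from internal randomness.

**Theorem 1.4.** *Suppose Assumption 1.1 holds, together with the following.*

- *(Restarts.) Some state $s^{\rm home}$ follows every $(s,a,b)$ with positive probability.*
- *(Something to learn.) At some state $s^{\rm deep}$ at distance $\kappa$ from $s^{\rm home}$, the first player's optimal strategy in $\bar Q(s^{\rm deep})$ is unique and not pure. Given the actions, the reward there is $\pm1$-valued, has mean in $(-1,1)$, and is independent of the next state.*

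*Then there are $f\in\mathbb R^{\mathcal A}$ and $\theta_0>0$ with the following property. For $|\theta|\le\theta_0$, let $\mathcal G_\theta$ be the game with $\theta f_a$ added to the mean reward of each $(s^{\rm deep},a,b)$. Every $\mathcal G_\theta$ has depth $\kappa$. For every learner and almost every $\theta$, almost surely in $\mathcal G_\theta$,*

$$\limsup_{t\to\infty}\;t^{1/(2+\kappa)}\,\mathrm{Gap}(x_t,y_t)>0 .$$

**Remark 1.5** (Discussion of Theorems 1.3 and 1.4).

1. **Every depth occurs.** Take a corridor with states $0,\dots,h$. At $i<h$, the first player either returns to $0$ with reward $1$, or advances with reward $-1$. Advancing leads to $i+1$ or to $0$ with equal probability. At $h$, the players play matching pennies with mean rewards $\pm1/2$ and return to $0$. Advancing is a mistake, so $\kappa=h$ and Theorem 1.4 applies. Hence no positive exponent is valid for all communicating games.

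2. **Why maximal support matters.** Change the rewards at states $i<h$ to zero. Now there are no mistakes, so $\kappa=0$ and the rate is $\tilde O(t^{-1/2})$. Never advancing is also an equilibrium, but with $\epsilon$-greedy exploration it visits $h$ with frequency only $O(\epsilon^h)$.

3. **Rationality.** A stationary opponent can be absorbed into the environment, leaving a game in which the second player has one action. If that game is communicating, as it is when the opponent is fully mixed, Theorem 1.3 gives convergence to a best response.

4. **Limitations.** The constant $C$ can be exponentially large in the size and conditioning of the game. For games in which all pairs are irreducible, Theorem 1.3 therefore does not replace worst-case bounds with polynomial constants. The players must also start together and use the same schedule.

Section 2 analyzes one epoch at one state. Section 3 controls sampling and sketches the proof of Theorem 1.3. Section 4 lists open problems, and the appendices contain all proofs.

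### 1.2 Further related work

**Uniform irreducibility.** Wei et al. (2021) combine optimistic gradient steps with a slow critic. Like Algorithm 1, their sampled method holds policies fixed over blocks of time. Cai et al. (2023) remove the blocks and obtain a last-iterate exponent arbitrarily close to $1/9$ when all pairs are irreducible. For general games they prove a weaker guarantee along the visited states. Zhang (2026) obtains faster last-iterate rates in their setting. Every game in which all pairs are irreducible has $\kappa=0$.

**One irreducible pair.** The closest works assume an aperiodic version of Assumption 1.1. Chen et al. (2023) converge up to a softmax smoothing bias, with constants exponential in the inverse temperature. Ouhamma and Kamgarpour (2023) use Tsallis smoothing to obtain sample complexity polynomial in $1/\epsilon$, with a degree that grows with the length of the paths connecting states. Theorem 1.3 charges only for the mistakes on those paths, and Theorem 1.4 shows that this charge is necessary.

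**Matrix games.** Fiegel et al. (2025) study worst-case last-iterate rates for uncoupled learning and report the exponent $1/4$. Theorem 1.3 is a different kind of statement, since it fixes the game before $t$ grows. Ito et al. (2025) give game-dependent bounds, including last-iterate bounds when there is a pure equilibrium.

**Linear rates and exact regularization.** Extragradient is due to Korpelevich (1976), and its linear convergence under an error bound to Tseng (1995). Song et al. (2023) obtain a linear rate in Markov games with exact information. Regularization that selects among solutions without moving them goes back to Mangasarian and Meyer (1979). Our bonus rounds the corner of the complementarity condition, in the spirit of Chen and Mangasarian (1996). Interior-point methods also select strictly complementary solutions (Güler and Ye, 1993), but use the payoff matrix.

**Counting mistakes.** The cost of a path is the *resistance* used in the theory of stochastic stability (Young, 1993).

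### 1.3 Notation

Unmarked norms and distances are Euclidean, and $(\cdot)_+$ acts coordinatewise. Positive constants $C,c$ depend only on the game and $k$, and may change from line to line.

At one state, write $z=(x,y)$ for a point of $\mathcal Z$, the product of the two simplices. Its diameter is at most $2$, and $\Pi$ also denotes projection onto it. By induction, $V_n\in[-1,1]^{\mathcal S}$ and the second player's critic is exactly $-V_n$. Write $Q_n:=Q_{V_n}$.

## 2 Extragradient tools

Fix a state $s$, and abbreviate $\bar Q=\bar Q(s)$ and $v=\bar V(s)$. The set $\mathcal Z_\lambda$ of *equilibria with margin $\lambda$* consists of the $(x,y)\in\mathcal Z$ satisfying

$$\begin{aligned}
&x_a\ge\lambda,\ \ (\bar Qy)_a\le v\quad(a\in\mathcal A_s),&\qquad &x_a=0,\ \ (\bar Qy)_a\le v-\lambda\quad(a\notin\mathcal A_s),\\
&y_b\ge\lambda,\ \ (\bar Q^\top x)_b\ge v\quad(b\in\mathcal B_s),&&y_b=0,\ \ (\bar Q^\top x)_b\ge v+\lambda\quad(b\notin\mathcal B_s).
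\end{aligned}\tag{1}$$

These sets grow as $\lambda$ decreases. By Lemma A.1, there is $\Delta\in(0,1]$ such that $\mathcal Z_\Delta$ is nonempty at every state.

For a matrix $Q$ with entries in $[-1,1]$, the players' joint ascent direction is

$$G_{Q,\lambda}(z):=(Qy,\,-Q^\top x)+(\lambda-z)_+ .$$

Call $u\in\mathcal Z$ a *solution* for $G$ if $\langle G(u),z-u\rangle\le0$ for all $z\in\mathcal Z$. The first lemma says that the solutions for $G_{\bar Q,\lambda}$ are exactly the equilibria with margin $\lambda$.

**Lemma 2.1.** *Let $0<\lambda\le\Delta/2$. Every point of $\mathcal Z_\lambda$ is a solution for $G_{\bar Q,\lambda}$. Moreover, with $C$ independent of $\lambda$, every $w\in\mathcal Z$ satisfies*

$$\mathrm{dist}(w,\mathcal Z_\lambda)\le C\max_{u\in\mathcal Z}\langle G_{\bar Q,\lambda}(w),u-w\rangle .$$

A *step for $G$ with error $\xi$* is a triple $(z,w,z^+)$ with

$$w=\Pi[z+\eta(G(z)+e)],\qquad z^+=\Pi[z+\eta(G(w)+e')],\qquad \|e\|,\|e'\|\le\xi .$$

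An epoch of Algorithm 1 consists of $n$ such steps at each state.

**Lemma 2.2.** *Let $0<\lambda\le\Delta/2$ and $\max_{a,b}|Q_{ab}-\bar Q_{ab}|\le\nu$. Let $(z_j,w_j,z_{j+1})_{j<n}$ be steps for $G_{Q,\lambda}$ with error $\xi$. Write $w_j=(x_j,y_j)$ and $d:=\mathrm{dist}(z_0,\mathcal Z_\lambda)$.*

1. ***(Actor bound.)*** *For every $j$,*
$$\mathrm{dist}(z_j,\mathcal Z_\lambda)\le(1-c)^jd+C(\nu+\xi),\qquad \|w_j-z_j\|+\|z_{j+1}-z_j\|\le C(d+\nu+\xi).$$

2. ***(Critic bound.)***
$$\Big|\frac1n\sum_{j<n}x_j^\top Qy_j-v\Big|\le\nu+C\big(n^{-1/2}+\sqrt\xi+\lambda\big)(d+\nu+\xi)+C\xi .$$

**Remark 2.3** (Regarding the extragradient setup).

1. **Closing the loop.** The actor can amplify the critic's error by a large constant. However, the actor's error returns to the critic with a vanishing coefficient, and the leading term is $\nu=\gamma\|V_n-\bar V\|_\infty$. Hence the two errors contract together.

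2. **Why the bonus shrinks.** First, $\Delta$ is unknown. Second, on the boundary of $\mathcal Z_\lambda$ the bonus can make a mistake tie with the best action, which lets its estimation noise into the policy. Shrinking $\lambda$ moves this boundary away from iterates that have already settled.

## 3 Sampling tools

For a played pair $(\tilde x,\tilde y)$, let $p(\tilde x,\tilde y)$ be the minimum over $s,s'$ of the probability that the chain started at $s$ is at $s'$ at one of the times $0,\dots,|\mathcal S|-1$. It is positive by Assumption 1.1, because played policies are fully mixed.

**Lemma 3.1.** *With probability at least $1-\delta$, every call to Evaluate in every epoch $n$ lasts at most $CN_n/p(\tilde x,\tilde y)$ steps and satisfies, for all $s$ and $a$,*

$$|q(s,a)-(Q_n(s)\tilde y(s))_a|\le\frac{C\epsilon_n}{\sqrt{\tilde x(s,a)}},\qquad |\hat V(s)-\tilde x(s)^\top Q_n(s)\tilde y(s)|\le C\epsilon_n ,$$

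*and likewise for the second player.*

The next lemma plays the role of the mixing bound within KL balls of Hu et al. (2022).

**Lemma 3.2.** *Suppose $(\tilde x,\tilde y)$ gives probability at least $c_0$ to each non-mistake and at least $\epsilon/k$ to each action, where $\epsilon\le1$. Then $p(\tilde x,\tilde y)\ge c\,\epsilon^\kappa$, where $c$ also depends on $c_0$.*

The proof of Theorem 1.3 uses Lemma 2.2 twice. In the first pass, we know only that actions have probability at least $\epsilon_n/k$, so the errors are $O(\sqrt{\epsilon_n})$. This is too weak for the claimed rate, but it makes the remaining movement of the policies exponentially small in $n$. The margin $\lambda_n$ is only polynomially small, so the path is trapped near an equilibrium with constant margin.

In the second pass, non-mistakes have constant probability and are estimated to accuracy $O(\epsilon_n)$. The projection sends mistakes to zero despite their larger errors. The gap is therefore $O(\epsilon_n)$, while Lemma 3.2 shows that epoch $n$ lasts $\tilde O(\epsilon_n^{-2-\kappa})$ steps.

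## 4 Discussion and open problems

**Constants.** Is the exponent $1/(2+\kappa)$ attainable by independent learners with constants that do not depend on the conditioning of the stage games?

**Games without restarts.** The exponent is optimal for each depth, and locally optimal at each game covered by Theorem 1.4. Without restarts, one expensive trip may yield many visits, so individual games can be easier than their depth suggests. Their exact exponent is open.

**A fully implicit method.** Algorithm 1 has a bonus and explicit exploration, whereas the method of Hu et al. has neither. Can both be removed when $\kappa=0$?

## A Background proof: equilibria and the Nash gap

**Lemma A.1.** *Lemma 1.2 holds, and there is $\Delta\in(0,1]$ such that $\mathcal Z_\Delta\neq\emptyset$ at every state. Moreover, for any policies $(x,y)$, the stage gaps $g(s):=\max_a(\bar Q(s)y(s))_a-\min_b(\bar Q(s)^\top x(s))_b$ satisfy*

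$$\max_s g(s)\le\mathrm{Gap}(x,y)\le\frac{2}{1-\gamma}\max_s g(s).\tag{2}$$

*Proof.* The equilibria of $\bar Q(s)$ form a compact convex set. Entropy is strictly concave and has infinite slope at zero, so its maximizer is unique and has maximal support. The transitions of the resulting chain are exactly those of cost zero, and they include the transitions of every other equilibrium. This proves Lemma 1.2.

Every matrix game has an equilibrium in which each action either has positive probability or is strictly suboptimal against the opponent's strategy (Goldman and Tucker, 1956). An action that is strictly suboptimal against an optimal strategy is used by no equilibrium. So this equilibrium has supports $\mathcal A_s,\mathcal B_s$ and satisfies (1) for some $\lambda>0$. Take the minimum over states.

For (2), let $U(s):=\max_{x'}V^{x',y}(s)$ and $g_1(s):=\max_a(\bar Q(s)y(s))_a-\bar V(s)\ge0$. We have $U\ge\bar V$, and the Bellman equation reads $U(s)=\max_a(Q_U(s)y(s))_a$. Hence

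$$g_1(s)\le U(s)-\bar V(s)\le g_1(s)+\gamma\|U-\bar V\|_\infty ,$$

so $\|U-\bar V\|_\infty\le\max_sg_1(s)/(1-\gamma)$. Adding the symmetric bounds for the other player gives (2). ∎

## B Full extragradient setup and proofs

The map $G=G_{Q,\lambda}$ is $2k$-Lipschitz, since $\|Q\|\le k$. Its bilinear part is skew and the bonus is nonincreasing, so $\langle G(z)-G(z'),z-z'\rangle\le0$. A solution exists, by Brouwer's theorem applied to $z\mapsto\Pi[z+\eta G(z)]$. The following facts are standard.

**Lemma B.1.** *Let $(z,w,z^+)$ be a step for $G$ with error $\xi$. Let $(z,w^\circ,z^\circ)$ be the step with no error, and $R:=\|z-w^\circ\|$. Then:*

1. $\|w-w^\circ\|\le\xi$ *and* $\|z^+-z^\circ\|\le\xi$;
2. $\langle G(w^\circ),u-w^\circ\rangle\le6kR\,\|u-w^\circ\|$ *for every* $u\in\mathcal Z$;
3. $\|z^\circ-u\|^2\le\|z-u\|^2-\frac34R^2$ *for every solution* $u$.

*Proof.* Projection is nonexpansive, so $\|w-w^\circ\|\le\eta\xi$ and $\|z^+-z^\circ\|\le\eta(2k\eta\xi+\xi)\le\xi$.

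The optimality condition for the projection $w^\circ$ is

$$\eta\langle G(z),u-w^\circ\rangle\le\langle w^\circ-z,u-w^\circ\rangle\qquad(u\in\mathcal Z).\tag{3}$$

Together with $\|G(w^\circ)-G(z)\|\le2kR$ and $1/\eta=4k$, this gives part 2.

For a solution $u$ we have $\langle G(w^\circ),w^\circ-u\rangle\le\langle G(u),w^\circ-u\rangle\le0$. The projection inequality for $z^\circ$, this fact, and (3) at the point $z^\circ$ give in turn

$$\begin{aligned}\|z^\circ-u\|^2&\le\|z-u\|^2-\|z-z^\circ\|^2+2\eta\langle G(w^\circ),z^\circ-u\rangle\\
&\le\|z-u\|^2-\|z-z^\circ\|^2+2\eta\langle G(w^\circ),z^\circ-w^\circ\rangle\\
&\le\|z-u\|^2-R^2-\|z^\circ-w^\circ\|^2+R\|z^\circ-w^\circ\|.\end{aligned}$$

The last two terms sum to at most $R^2/4$. ∎

**Proof of Lemma 2.1.** Let $(x,y)\in\mathcal Z_\lambda$. By (1), $x^\top\bar Qy=v$, and hence $(\bar Qy)_a=v$ on $\mathcal A_s$. So the first block of $G_{\bar Q,\lambda}(x,y)$ equals $v$ on the support of $x$ and is at most $v$ elsewhere. The second block is symmetric, so $(x,y)$ is a solution.

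Now let $w=(x,y)$ be arbitrary, and let $\sigma\ge0$ be the maximum in the statement. With $i$ ranging over the actions of both players, put

$$\mu:=\sum_{i\text{ a mistake}}w_i+\sum_{i\text{ not a mistake}}(\lambda-w_i)_+ .$$

Take $\bar z=(\bar x,\bar y)\in\mathcal Z_\Delta$. Then

$$\sigma\ge\bar x^\top\bar Qy-x^\top\bar Q\bar y+\sum_i(\lambda-w_i)_+(\bar z_i-w_i).$$

By (1), the first two terms together are at least $\Delta$ times the mass of $w$ on mistakes. In the sum, a mistake contributes at least $-\lambda w_i\ge-\Delta w_i/2$, and a non-mistake contributes at least $(\lambda-w_i)_+\Delta/2$. Therefore $\mu\le2\sigma/\Delta$.

Next, test with points $u$ in which one player deviates to a pure action. Since $\langle(\lambda-w)_+,w\rangle\le\mu$, for all $a$ and $b$ we get

$$(\bar Qy)_a+(\lambda-x_a)_+\le x^\top\bar Qy+\mu+\sigma,\qquad(\bar Q^\top x)_b-(\lambda-y_b)_+\ge x^\top\bar Qy-\mu-\sigma .$$

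Because $\max_a(\bar Qy)_a\ge v\ge\min_b(\bar Q^\top x)_b$, it follows that $|x^\top\bar Qy-v|\le\mu+\sigma$. For a mistake $i$ we also have $(\lambda-w_i)_+\ge\lambda-\mu$. So $w$ violates each constraint in (1) by at most $3\mu+2\sigma\le C\sigma$.

Hoffman's (1952) theorem states that each matrix $M$ has a constant $H$ such that

$$\mathrm{dist}(w,\{z:Mz\le h\})\le H\|(Mw-h)_+\|_\infty$$

for all $w$, and for all $h$ for which the set is nonempty. In (1), $\lambda$ appears only on the right-hand sides, so one constant serves for all $\lambda$. ∎

**Proof of Lemma 2.2.** *Actor bound.* Each step is also a step for $G_{\bar Q,\lambda}$ with error $\xi':=\xi+\sqrt{2k}\,\nu$. Apply Lemma B.1 to that map, and write $d_j:=\mathrm{dist}(z_j,\mathcal Z_\lambda)$. Part 2 and Lemma 2.1 give

$$d_j\le R+\mathrm{dist}(w^\circ,\mathcal Z_\lambda)\le CR .$$

Part 3, with $u$ the point of $\mathcal Z_\lambda$ nearest to $z_j$, then gives $\|z^\circ-u\|\le(1-c)d_j$ and $R\le2d_j$. By part 1,

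$$d_{j+1}\le(1-c)d_j+\xi',\qquad\|w_j-z_j\|\le2d_j+\xi',\qquad\|z_{j+1}-z_j\|\le2d_j+\xi'.$$

Unrolling the first inequality proves the claim.

*Critic bound.* Now apply Lemma B.1 to $G_{Q,\lambda}$. Write $w_j^\circ=(x_j^\circ,y_j^\circ)$ and $R_j$ for the quantities at step $j$. For any solution $u$, parts 1 and 3 and the diameter bound give

$$\|z_{j+1}-u\|^2\le\|z_j-u\|^2-\tfrac34R_j^2+4\xi .$$

Telescoping and Cauchy–Schwarz yield $\frac1n\sum_jR_j\le C(n^{-1/2}+\sqrt\xi)$.

Let $(x^*,y^*)$ be the point of $\mathcal Z_\lambda$ nearest to $w_j^\circ$, at distance $D_j$. The actor bound and part 1 give $D_j\le C(d+\nu+\xi)$. The first player's bonus has norm at most $\sqrt k\lambda$, so part 2 with $u=(x^*,y_j^\circ)$ gives

$$x_j^{\circ\top}Qy_j^\circ\ \ge\ x^{*\top}Qy_j^\circ-(6kR_j+\sqrt k\lambda)D_j\ \ge\ v-\nu-(6kR_j+\sqrt k\lambda)D_j .$$

The last step uses that $x^*$ is optimal for $\bar Q$. The choice $u=(x_j^\circ,y^*)$ gives the matching upper bound. Replacing $w_j^\circ$ by $w_j$ costs $C\xi$, and averaging over $j$ finishes the proof. ∎

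## C Sampling proofs

**Proof of Lemma 3.1.** Fix a constant $h\ge3$ and put $\ell:=h\ln(4n/\delta)$, so that $\ell/N_n\le h\epsilon_n^2$. Condition on the history at the start of a call. By the strong Markov property, the outcomes of the first $N_n$ steps from $s$ are i.i.d.

The summands defining $q(s,a)$ have mean $(Q_n(s)\tilde y(s))_a$. Their absolute value and second moment are both at most $1/\tilde x(s,a)$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$ the error is at most

$$\sqrt{\frac{2h\epsilon_n^2}{\tilde x(s,a)}}+\frac{4h\epsilon_n^2}{3\tilde x(s,a)}\le\frac{C\epsilon_n}{\sqrt{\tilde x(s,a)}},$$

where we used $\epsilon_n^2/\tilde x(s,a)\le k$. Hoeffding's inequality gives the bound on $\hat V(s)$ with the same probability.

For the duration, cut time into blocks of $|\mathcal S|$ steps. Given the past, each block contains a step from a given state with probability at least $p:=p(\tilde x,\tilde y)$. After $\lceil8hN_n/p\rceil$ blocks, the number of such steps dominates a binomial variable with mean at least $8hN_n$. By Chernoff's bound, it is below $N_n$ with probability at most $e^{-hN_n}\le e^{-\ell}$.

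Epoch $n$ has $2n$ calls, each with at most $|\mathcal S|(2k+2)$ such events. The total failure probability is at most

$$\sum_n4n|\mathcal S|(2k+2)\Big(\frac{\delta}{4n}\Big)^h,$$

which is at most $\delta$ for a large enough constant $h$. ∎

**Proof of Lemma 3.2.** Let $P_{\min}$ be the least positive transition probability of the game. A transition of cost $j$ has probability at least $P_{\min}\min(c_0,1/k)^2\epsilon^j$. Any two states are joined by a path with fewer than $|\mathcal S|$ transitions and total cost at most $\kappa$. Multiply along this path. ∎

## D Proof of Theorem 1.3

Work on the event of Lemma 3.1. All constants and thresholds below are deterministic and independent of $\delta$.

For $n\ge2/\Delta$, let $\nu_n:=\|V_n-\bar V\|_\infty$. Let $d_n$ be the maximum over states of the distance from the first iterate of epoch $n$ to $\mathcal Z_{\lambda_n}$. Say that epoch $n$ *has noise $\xi$* if, at every state $s$, all its updates are steps for $G_{Q_n(s),\lambda_n}$ with error $\xi$.

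**Joint contraction.** Let $\alpha\in\{1/2,1\}$, and suppose that every epoch $n$ past a constant threshold has noise $C\epsilon_n^\alpha$. We claim that

$$\nu_n+d_n\le C\epsilon_n^\alpha .\tag{4}$$

Apply Lemma 2.2 with $\nu=\gamma\nu_n$. By Lemma 3.1, $V_{n+1}(s)$ is within $C\epsilon_n$ of the average in the critic bound. Also $\mathcal Z_{\lambda_n}\subseteq\mathcal Z_{\lambda_{n+1}}$. Hence, for a constant $C_1$ and a deterministic sequence $o_n\to0$,

$$d_{n+1}\le o_nd_n+C_1\nu_n+C\epsilon_n^\alpha,\qquad\nu_{n+1}\le\gamma\nu_n+o_n(d_n+\nu_n)+C\epsilon_n^\alpha .$$

Put $\gamma':=(\gamma+\rho)/2$ and $\Psi_n:=\nu_n+\frac{\gamma'-\gamma}{2C_1}d_n$. Past a constant threshold,

$$\Psi_{n+1}\le\gamma'\Psi_n+C\epsilon_n^\alpha .$$

Since $\Psi_n$ is always bounded and $\gamma'<\rho\le\rho^\alpha$, (4) follows.

**First pass: the path stays in a ball.** Every action is played with probability at least $\epsilon_n/k$, and exploration changes each entry of $Q_n(s)y(s)$ by at most $2\epsilon_n$. By Lemma 3.1, every epoch therefore has noise $C\sqrt{\epsilon_n}$, and (4) holds with $\alpha=1/2$.

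Fix an epoch $m\ge2/\Delta$. At each state, let $z^\dagger=(x^\dagger,y^\dagger)\in\mathcal Z_{\lambda_m}$ be nearest to the first iterate of that epoch. By (4) and the actor bound, all later iterates, both $z_j$ and $w_j$, lie within $C\sum_{n\ge m}n\sqrt{\epsilon_n}$ of $z^\dagger$. This sum is $o(1/m)$, so we can choose $m$ to be a constant for which

$$\text{all iterates in epochs }n\ge m\text{ lie within }\zeta:=\eta\lambda_m/16\text{ of }z^\dagger.\tag{5}$$

In these epochs, every non-mistake is played with probability at least $\min(\lambda_m/2,1/k)$. In earlier epochs, every action is played with probability at least $\epsilon_m/k$. Thus non-mistakes have probability at least a constant $c_0$ at all times.

**Second pass: the estimates for mistakes do not matter.** Consider either projection by the first player at state $s$ in an epoch $n\ge m$, and let $\phi$ be the vector being projected. Compare it with $\phi^\dagger:=x^\dagger+\eta\bar Q(s)y^\dagger$. With $v=\bar V(s)$, (1) gives

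$$\phi^\dagger_a=x^\dagger_a+\eta v\quad(a\in\mathcal A_s),\qquad\phi^\dagger_a\le\eta v-\eta\lambda_m\quad(a\notin\mathcal A_s).$$

By (4), (5) and Lemma 3.1, for $n$ past a constant threshold,

$$\|\phi-\phi^\dagger\|_\infty\le\zeta+\eta\big(\sqrt k\,\zeta+\nu_n+C\sqrt{\epsilon_n}+\lambda_n\big)\le\eta\lambda_m/4 .\tag{6}$$

Let $\tau:=(\sum_{a\in\mathcal A_s}\phi_a-1)/|\mathcal A_s|$. By (6), $|\tau-\eta v|\le\eta\lambda_m/4$. Therefore $\phi_a>\tau$ on $\mathcal A_s$ and $\phi_a<\tau$ elsewhere. The vector $(\phi-\tau)_+$ then sums to one, so it equals $\Pi[\phi]$. In particular, the projection depends only on the coordinates in $\mathcal A_s$.

Bound (6) remains true if the estimates for mistakes are replaced by their error-free values. This replacement therefore leaves the projection unchanged. The remaining coordinates have error at most $C\epsilon_n/\sqrt{c_0}+2\epsilon_n$. The same argument applies to the second player. So every epoch past a constant threshold has noise $C\epsilon_n$, and (4) holds with $\alpha=1$.

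**Conclusion.** By (4) and the actor bound, every pair played in a late epoch $n$ is, at each state, within $C\epsilon_n$ of an equilibrium. By (2), its gap is at most $C\epsilon_n$. Enlarging $C$ covers the early epochs, since gaps are at most $2$.

Suppose time $t$ falls in epoch $n$. By Lemmas 3.1 and 3.2,

$$t\le\sum_{i\le n}2i\cdot CN_i\,\epsilon_i^{-\kappa}\le Cn\ln(4n/\delta)\,\epsilon_n^{-(2+\kappa)} .$$

If $n\ge2$, then $t>N_{n-1}\ge\rho^{-2(n-1)}$. Hence $n\le\min(t,C\ln t)$ for all $t\ge2$, and solving for $\epsilon_n$ gives the stated rate.

Finally, the movements of the iterates are summable and $\epsilon_n\to0$, so the played policies converge. The limit has zero gap and gives probability at least $c_0$ to every non-mistake. ∎

## E Proof of Theorem 1.4

Write $\beta:=1/(2+\kappa)$. At $s=s^{\rm deep}$, abbreviate $\bar Q=\bar Q(s)$, $v=\bar V(s)$, $A=\mathcal A_s$ and $B=\mathcal B_s$, and take $(\bar x,\bar y)\in\mathcal Z_\Delta$.

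**The family of games.** Consider the linear map $h\mapsto(\bar Qh)|_A$ on vectors $h$ that are supported on $B$ and sum to zero. Its range lies in $\bar x^\perp\subseteq\mathbb R^A$, and we claim that the range is all of $\bar x^\perp$.

If not, some $g\in\mathbb R^A$ that is not a multiple of $\bar x$ is orthogonal to the range. After subtracting a multiple of $\bar x$, we may assume $\sum_ag_a=0$ and $g\ne0$. Then $g^\top\bar Q$ is constant on $B$, and the constant is $g^\top\bar Q\bar y=0$. By (1), $\bar x+\epsilon g$ is optimal for small $\epsilon$, which contradicts uniqueness.

Since $|A|\ge2$, we can choose $f\neq0$ supported on $A$ with $\langle f,\bar x\rangle=0$, and $h$ as above with $(\bar Qh)|_A=-f|_A$. In $\mathcal G_\theta$, the stage game at $s^{\rm deep}$ built from $\bar V$ is

$$Q_\theta:=\bar Q+(1-\gamma)\theta f\mathbf 1^\top .$$

For small $|\theta|$, the pair $(\bar x,\ \bar y+(1-\gamma)\theta h)$ satisfies (1) for $Q_\theta$, with the same value and supports and with margin $\Delta/2$. So $\bar V$ is still the value function, the mistakes are unchanged, and the depth is $\kappa$. Choose $\theta_0$ small enough for this, and so that the perturbed mean rewards stay bounded away from $\pm1$.

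**Consequences of a small gap.** Suppose $\mathrm{Gap}(x,y)\le\epsilon$ in $\mathcal G_\theta$. By (2), each stage gap is at most $\epsilon$. Testing against an equilibrium with margin $\Delta/2$ shows that

$$\text{at every state, each player makes a mistake with probability at most }2\epsilon/\Delta.\tag{7}$$

At $s^{\rm deep}$, the numbers $v-(Q_\theta y)_a$ are at least $-\epsilon$, and their $\bar x$-average is at most zero. For $a\in A$ they are therefore at most $\epsilon/\Delta$ in absolute value. Fix $a$ with $f_a\ne0$. Then

$$\hat\theta(y):=\frac{v-(\bar Q\,y(s^{\rm deep}))_a}{(1-\gamma)f_a}\qquad\text{satisfies}\qquad|\hat\theta(y)-\theta|\le C_2\,\epsilon\tag{8}$$

for a constant $C_2$.

**Few visits.** Fix $\omega\in(0,1)$ and $t_0$. Let $E$ be the event that $\mathrm{Gap}(x_t,y_t)\le\omega t^{-\beta}$ for all $t\ge t_0$. The constants below do not depend on $\omega$, $t_0$ or $\theta$.

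By the restart condition, each transition can be realized by first tossing an independent coin that sends the game to $s^{\rm home}$ with a fixed probability $p_0\in(0,1)$. Suppose $s_j=s^{\rm deep}$, where $j\ge2t_0$. There are two cases.

- None of the preceding $\lfloor j/2\rfloor$ coins came up. This has probability $(1-p_0)^{\lfloor j/2\rfloor}$.
- For some $\ell<j/2$, the game was at $s^{\rm home}$ at time $j-\ell$ and no coin has come up since. The $2\ell$ actions in between then include at least $\kappa$ mistakes.

In the second case, take a union bound over $\ell$ and the positions of $\kappa$ mistakes. Each policy pair is determined before its actions are drawn, and the two actions are conditionally independent. Successive conditioning and (7) thus give

$$\Pr_\theta[E,\ s_j=s^{\rm deep}]\le(1-p_0)^{\lfloor j/2\rfloor}+\sum_{\ell\ge0}\binom{2\ell}{\kappa}(1-p_0)^\ell(Cj^{-\beta})^\kappa\le Cj^{-\kappa\beta}.$$

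Let $n_t$ count the visits to $s^{\rm deep}$ up to time $t$. Since $1-\kappa\beta=2\beta$, we have $\mathbb E_\theta[n_t\mathbf 1_E]\le Ct^{2\beta}$ once $t$ is large compared with $t_0$. With $M:=\lceil t^{2\beta}/\omega\rceil$, Markov's inequality gives $\Pr_\theta[E,\ n_t>M]\le C\omega$.

**Few visits cannot locate $\theta$.** Put $\zeta:=C_2\omega t^{-\beta}$, so that $\zeta\sqrt M\le C\sqrt\omega$, and define

$$H_\theta:=\{n_t\le M,\ |\hat\theta(y_t)-\theta|\le\zeta\}.$$

By (8), $\Pr_\theta[E]\le\Pr_\theta[H_\theta]+C\omega$.

Stop the transcript, including the learner's randomness, once the pair at time $t$ is chosen or upon the $(M+1)$th arrival at $s^{\rm deep}$, whichever comes first. This transcript determines every $H_\theta$. Only the rewards at $s^{\rm deep}$ have a conditional law that depends on $\theta$, and there are at most $M$ of them. By the chain rule for KL divergence and Pinsker's inequality, its laws under $\theta$ and $\theta'$ are within total variation distance $C|\theta-\theta'|\sqrt M$.

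Let $F(\theta):=\Pr_\theta[H_\theta]$ on $[-\theta_0,\theta_0]$, and $F:=0$ elsewhere. Put $J:=\lceil\omega^{-1/4}\rceil$. The events $H_{\theta+3i\zeta}$ for $0\le i<J$ are disjoint. Comparing their probabilities under one of the corresponding laws gives

$$\sum_{i<J}F(\theta+3i\zeta)\le1+CJ^2\zeta\sqrt M\le C .$$

Integrating over $\theta$ gives $J\int F\le C(2\theta_0+3J\zeta)$. Letting $t\to\infty$, we obtain

$$\int_{-\theta_0}^{\theta_0}\Pr_\theta[E]\,d\theta\le C\omega^{1/4}.$$

The events $E$ increase with $t_0$, and their union contains the event $\{t^\beta\,\mathrm{Gap}(x_t,y_t)\to0\}$. Letting $t_0\to\infty$ and then $\omega\to0$ shows that this event has probability zero for almost every $\theta$. ∎
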